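# Convergence Rates and Divergence of Asynchronous RVI Q-Learning with Adaptive Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

RVI Q-learning, which includes Differential Q-learning, is the basic model-free algorithm for average-reward control. Its asynchronous convergence theory assumes that visit counts are balanced, which has not been established for agents that explore according to their own estimates. We show that this assumption cannot be removed. With $\varepsilon$-greedy exploration and the standard visit-count learning rates, the tabular algorithm can diverge on a unichain MDP. We also prove the optimal $O(1/t)$ mean-square rate for the unmodified asynchronous algorithm in every weakly communicating MDP. The rate holds for every normalization under Markovian sampling, and for monotone normalizations with small gain under arbitrary persistent exploration. It follows from a stochastic approximation theorem that allows a nonconvex solution set and needs no stationary sampling distribution.

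## 1 Introduction

Discounted tabular Q-learning converges however the agent explores, provided that every state-action pair is updated infinitely often (Tsitsiklis, 1994). Its average-reward counterpart is RVI Q-learning (Abounadi et al., 2001), which subtracts a normalization $f(Q)$ from every target. Differential Q-learning (Wan et al., 2021) is the case of an affine $f$. The normalization destroys the monotonicity behind the discounted proof. Existing analyses compensate by indexing learning rates by visit counts and assuming that these counts grow in a balanced way.

Two questions remain. First, the balance condition holds for a fixed behavior policy, but with learning rates of order $1/t$ it has not been verified for $\varepsilon$-greedy exploration. Does the algorithm converge anyway? Second, known asynchronous rates need a contraction or reachability assumption, which makes the solution unique up to a constant. Does the optimal rate hold without one?

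We answer both. **Tabular RVI Q-learning with $\varepsilon$-greedy exploration can diverge** (Theorem 3). On the positive side, **the unmodified asynchronous algorithm attains the $O(1/t)$ mean-square rate in all weakly communicating MDPs**. This holds under Markovian sampling (Theorem 1) and, when the normalization has a small gain, under adaptive exploration (Theorem 2). Table 1 compares these results with earlier ones.

| | MDP | Sampling | Result |
|---|---|---|---|
| Abounadi et al. (2001) | Unichain | Balanced | Convergence |
| Wan et al. (2024); Yu et al. (2024) | Weakly communicating | Balanced | Convergence |
| Zhang et al. (2021) | Span contraction | Synchronous | Rate |
| Kar et al. (2026) | Weakly communicating | Synchronous | Rate |
| Chen (2025) | Span contraction | Markovian | Rate |
| Chen et al. (2026) | Reachability | Markovian | Rate |
| Theorem 1 | Weakly communicating | Markovian | Rate |
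| Theorem 2 | Weakly communicating | Adaptive | Rate |
| Theorem 3 | Unichain | $\varepsilon$-greedy | Divergence |

*Table 1: Analyses of average-reward Q-learning and close variants. "Adaptive" sampling may depend on the whole history. Theorem 2 needs a small gain or a small learning rate constant.*

## 2 Background

**Notations.** The norm $\|\cdot\|$ is the sup norm, $d(x,U)$ is the distance from $x$ to $U$ in this norm, and $\mathrm{sp}(x)=\max_i x_i-\min_i x_i$. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector. A map $G$ is *topical* if it is monotone and $G(x+c\mathbf 1)=Gx+c\mathbf 1$. Topical maps are nonexpansive. The positive constants $C,c$ may change between occurrences.

**Markov Decision Processes.** Consider a finite MDP with state-dependent action sets. Let $\mathcal I$ be its set of state-action pairs and $n=|\mathcal I|$. The MDP is *weakly communicating* if it has a closed communicating class $\mathcal S^o$ and all other states are transient under every policy. The optimal reward rate $r_*$ is then constant. Define the topical map

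$$(TQ)(s,a)=r(s,a)-r_*+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a').$$

Its fixed point set $\mathcal Q$ is nonempty and invariant under adding constants. It can have several degrees of freedom and need not be convex (Schweitzer and Federgruen, 1978; Wan et al., 2024).

**RVI Q-Learning.** At time $t$ the agent selects a pair $Y_t\in\mathcal I$, measurable with respect to the history $\mathcal F_t$. Given $\mathcal F_t$, the MDP generates a reward $R_{t+1}$ and a state $S'_{t+1}$ from $Y_t$. On a single trajectory, $S'_{t+1}$ is the state of $Y_{t+1}$. From a deterministic $Q_0$, the update is

$$Q_{t+1}=Q_t+\alpha_t\Big(R_{t+1}-f(Q_t)+\max_aQ_t(S'_{t+1},a)-Q_t(Y_t)\Big)e_{Y_t}.\tag{RVI}$$

Classical choices of $f$ are one entry of $Q$, its maximum, and its mean. Differential Q-learning is (RVI) with $f(Q)=\eta\sum_iQ(i)+\text{const}$. The target set is $\mathcal Q_f=\{Q\in\mathcal Q:f(Q)=r_*\}$.

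An $\varepsilon$-greedy agent takes a uniformly random action with probability $\varepsilon$, and otherwise an action maximizing $Q_t$.

**Visit Counts.** Let $\nu_t(i)=\#\{s<t:Y_s=i\}$. Existing convergence theorems assume that $\nu_t(i)/t$ stays away from zero, together with a balance condition due to Borkar (1998). For the learning rates below, it says that

$$\frac{\log(\nu_{\lfloor Bt\rfloor}(i)/\nu_t(i))}{\log(\nu_{\lfloor Bt\rfloor}(j)/\nu_t(j))}\quad\text{converges almost surely for all }B>1\text{ and }i,j.$$

## 3 Main Results

Our standing assumptions are the following.

**Assumption 3.1.** The MDP is weakly communicating and its rewards have finite fourth moments. The function $f$ is Lipschitz, and $f(Q+c\mathbf 1)=f(Q)+uc$ for some *gain* $u>0$.

**Assumption LR.** $\alpha_t=\alpha/(\nu_{t+1}(Y_t)+\nu_0)$, where $\alpha>0$ and $\nu_0\ge0$ are constants.

The classical normalizations have $u=1$, and Differential Q-learning has $u=\eta n$. An error bound takes the place of a contraction assumption.

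**Lemma 1.** *Under Assumption 3.1, $\mathrm{sp}$ is bounded on $\mathcal Q$. Moreover, there is $H\ge1$ with $d(Q,\mathcal Q)\le H\|TQ-Q\|$ for all $Q$.*

Appendix B proves this lemma. Put $\kappa_*=\min\{u,1/(8H^2)\}$. For $\beta\in(0,1]$, we say that the iterates *converge with exponent $\beta$* if there are a random $Q_\infty\in\mathcal Q_f$ and a constant $C$ such that

$$\mathbb E\Big[\sup_{s\ge t}\|Q_s-Q_\infty\|^2\Big]\le Ct^{-\beta}\qquad\text{for all }t\ge1.$$

This implies almost sure convergence to a point. The exponent $1$ is optimal: with one pair and Gaussian rewards, $f(Q_t)$ estimates a Gaussian mean from $t$ samples.

**Markovian Sampling.**

**Theorem 1.** *Let Assumptions 3.1 and LR hold, and let $\{Y_t\}$ be an irreducible Markov chain on $\mathcal I$. Then (RVI) converges with every exponent $\beta\le1$ satisfying $\beta<2\alpha\kappa_*$.*

This covers a single trajectory of a fixed, fully supported behavior policy in a communicating MDP. It also covers i.i.d. sampling of pairs in a weakly communicating MDP. The rate is $O(1/t)$ once $\alpha>1/(2\kappa_*)$, a threshold that does not depend on the sampling chain.

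**Adaptive Exploration.** We next require only that exploration persists.

**Assumption 3.2.** There are $m\ge1$ and $p_0>0$ such that $\Pr(i\in\{Y_{t+1},\dots,Y_{t+m}\}\mid\mathcal F_t)\ge p_0$ for all $t,i$.

In a communicating MDP this holds for every history-dependent policy whose action probabilities are bounded below, including $\varepsilon$-greedy. Put $\lambda_0=p_0/(4m)$.

**Theorem 2.** *Let Assumptions 3.1, 3.2 and LR hold.*

*(a) There is $u_0>0$, depending only on the MDP and $\lambda_0$, with the following property. If $f$ is monotone and $u\le u_0$, then (RVI) converges with every exponent $\beta\le1$ satisfying $\beta<\alpha u\lambda_0/2$.*

*(b) For any $f$, there is $\alpha_0>0$, depending only on the MDP, $f$ and $\lambda_0$, with the following property. If $\alpha\le\alpha_0$, then (RVI) converges with every exponent $\beta\le1$ satisfying $\beta<\alpha\kappa_*$.*

By (a), $\varepsilon$-greedy Differential Q-learning attains $O(1/t)$ when $\eta$ is small and $\alpha$ is large. Both thresholds depend on the instance, and the next theorem shows that they must.

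**Theorem 3.** *Fix any $\alpha>0$ and $u\in(0,1]$, and let $f(Q)=\frac un\sum_iQ(i)$. For every sufficiently small $\varepsilon>0$ there is a communicating MDP with i.i.d. standard Gaussian rewards, and with a state reachable from everywhere under every policy, such that the following holds. Run (RVI) under Assumption LR on a single $\varepsilon$-greedy trajectory, with any $Q_0$, $\nu_0$ and tie-breaking rule. Then for some $c>0$,*

$$\Pr\big(\|Q_t\|\ge t^{c}\text{ for all large }t\big)>0 .$$

Here $\mathcal Q_f=\{0\}$, and all visit frequencies stay away from zero. The case $\alpha=u=1$, $\nu_0=0$ is the algorithm of Abounadi et al. (2001) with the mean normalization and learning rate $1/\nu$.

**Stochastic Approximation.** Theorems 1 and 2 are instances of a result for the recursion

$$w_{t+1}=w_t+\alpha_t\big(F_{Y_t}(w_t)+\xi_{t+1}\big)e_{Y_t}\tag{SA}$$

in $\mathbb R^n$, with deterministic $w_0$ and adapted $\{Y_t\},\{\xi_t\}$.

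**Assumption A1.** $F$ is $C_F$-Lipschitz and vanishes on a nonempty closed set $W_*$.

**Assumption A2.** $\mathbb E[\xi_{t+1}|\mathcal F_t]=0$ and $\mathbb E[\xi_{t+1}^4|\mathcal F_t]\le C(1+d(w_t,W_*))^4$.

A *$\lambda$-schedule* is a measurable diagonal matrix function $\Lambda(\sigma)$ with diagonal entries in $[\lambda,1/\lambda]$.

**Assumption A3.** There are $\lambda\in(0,1]$ and $\kappa,C_3>0$ such that, for every $\lambda$-schedule, the solutions of $\dot z=\Lambda F(z)$ satisfy $d(z(\sigma),W_*)\le C_3e^{-\kappa\sigma}d(z(0),W_*)$.

Define the *clock* of coordinate $i$ by $\tau_t(i)=\sum_{l=1}^{\nu_t(i)}\alpha/(l+\nu_0)$. Uniformly in $s\ge t$,

$$\tau_s(i)-\tau_t(i)=\alpha\log\frac{\nu_s(i)}{\nu_t(i)}+O\big(1/\nu_t(i)\big).\tag{1}$$

The *window* of length $L$ at $t$ consists of the times $s\ge t$ with $\sigma_s:=\alpha\log(s/t)\le L$.

**Assumption A4$(L,\omega)$.** For some $c_0>0$, the following event $E_t$ has probability at least $1-Ce^{-ct}$. We have $\min_i\nu_t(i)\ge c_0t$, and some $\lambda$-schedule, which may depend on the sample path, satisfies

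$$\Big|\tau_s(i)-\tau_t(i)-\int_0^{\sigma_s}\Lambda_i\Big|\le\omega\quad\text{for all }i\text{ and all }s\text{ in the window}.$$

**Theorem 4.** *Let A1–A3 and LR hold, and fix $\kappa'\in(0,\kappa)$. There are $L,\omega>0$, depending only on $\kappa'$, $n$ and the constants in A1 and A3, such that A4$(L,\omega)$ implies the following. There is a random $w_\infty\in W_*$ such that, for every $\beta\in(0,1]$ with $\beta<2\alpha\kappa'$,*

$$\mathbb E\Big[\sup_{s\ge t}\|w_s-w_\infty\|^2\Big]\le Ct^{-\beta}\qquad\text{for all }t\ge1.$$

## 4 Related Works

Abounadi et al. (2001), Wan et al. (2021, 2024) and Yu et al. (2024) study asymptotic convergence under the balance condition. For learning rates $\alpha/\nu$, Yu et al. (2024) obtain convergence to a single point when $\alpha$ is small and the visit frequencies converge at a polynomial rate. Balance is automatic for learning rates $1/(\nu\log\nu)$ when frequencies are bounded below, but these learning rates sum only to $\log\log t$.

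The closest negative result is that of Antrobius and Zhang (2026), who show that differential TD can diverge when its learning rates are *not* indexed by visit counts. Theorem 3 keeps the visit counts. Its instability comes from the agent's own exploration.

The asynchronous rates of Chen (2025) and Chen et al. (2026) assume span contraction and reachability, respectively, and the latter modifies the update. Bravo and Cominetti (2024) obtain slower synchronous rates from nonexpansiveness. The closest positive result is the $O(1/t)$ rate of Kar et al. (2026), which to our knowledge concerns synchronous updates. They also rely on a linear error bound, and we claim no novelty for Lemma 1. With synchronous updates the normalization shifts all entries equally and disappears in the span seminorm. Asynchronous updates lose this property.

Our proofs use several known techniques. Xie et al. (2025) measure both progress and noise by the distance to a solution set. They require a convex set and a one-step drift, whereas Theorem 4 requires neither. Lemma 5 uses the decomposition of Abounadi et al. (2001). Tracking tight coordinates in Lemma 6 follows Tseng et al. (1990) and Borkar and Soumyanath (1997). Passing to a differential inclusion in Lemma 9 is standard (Benaïm et al., 2005).

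## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4

Choose $L$ with $C_3e^{-\kappa L}\le\frac14e^{-\kappa'L}$. Put $B=e^{L/\alpha}$, $t^+=\lfloor Bt\rfloor$ and $d_t=d(w_t,W_*)$. Define

$$X_s=\sum_{r<s}\alpha_r\xi_{r+1}e_{Y_r},\qquad m_t=\max_{t\le s\le t^+}\|X_s-X_t\|,\qquad o_t=\max_{t\le s\le t^+}\|w_s-w_t\|.$$

We need three estimates, which Appendix C establishes. The first is pathwise and fixes $\omega$.

**Lemma 2.** *There is $\omega\in(0,1]$, independent of $\alpha$, such that for all large $t$, on $E_t$,*
$$o_t\le C(d_t+m_t),\qquad d_{t^+}\le\tfrac34e^{-\kappa'L}d_t+Cm_t .$$

**Lemma 3.** *For all large $t$, $\|m_t\mathbb I_{E_t}\|_{L^2}\le Ct^{-1/2}(1+\|d_t\|_{L^2})$.*

**Lemma 4.** *For $t\ge1$, $\mathbb E(1+\|w_t\|)^4\le Ct^C$.*

By Lemma 4, A4 and Cauchy–Schwarz, the complement of $E_t$ contributes $O(1/t)$ to the $L^2$ norms of $o_t$ and $d_{t^+}$. Lemmas 2 and 3 therefore give, for large $t$,

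$$\|d_{t^+}\|_{L^2}\le B^{-\alpha\kappa'}\|d_t\|_{L^2}+Ct^{-1/2},\qquad \|o_t\|_{L^2}\le C\big(\|d_t\|_{L^2}+t^{-1/2}\big).$$

Take $t_0$ large and $t_{j+1}=t_j^+$, so that $\sqrt B\le t_{j+1}/t_j\le B$. The numbers $a_j=t_j^{\beta/2}\|d_{t_j}\|_{L^2}$ satisfy $a_{j+1}\le B^{\beta/2-\alpha\kappa'}a_j+C$, so they are bounded. Hence

$$\Big\|\sum_{l\ge j}o_{t_l}\Big\|_{L^2}\le C\sum_{l\ge j}t_l^{-\beta/2}\le Ct_j^{-\beta/2}.$$

Thus $w_t$ is almost surely Cauchy. Its limit lies in $W_*$ because $d_{t_j}\to0$ in $L^2$. Finally, $\sup_{s\ge t_j}\|w_s-w_\infty\|\le2\sum_{l\ge j}o_{t_l}$. Enlarging $C$ covers the finitely many $t<t_0$. ∎

### 5.2 Proof of Theorem 1

Write (RVI) as (SA) with $W_*=\mathcal Q_f$ and

$$F(Q)=TQ-Q-g(Q)\mathbf 1,\qquad g(Q)=f(Q)-r_* .$$

A1 is immediate. The noise is centered and satisfies $|\xi_{t+1}|\le|R_{t+1}-r(Y_t)|+\mathrm{sp}(Q_t)$. Lemma 1 gives $\mathrm{sp}(Q)\le C+2d(Q,\mathcal Q)$, which proves A2. Shifting a nearest point of $\mathcal Q$ by a constant shows that

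$$c\,d(Q,\mathcal Q_f)\le d(Q,\mathcal Q)+|g(Q)|\le C\,d(Q,\mathcal Q_f).\tag{2}$$

**Lemma 5.** *A3 holds with $\lambda=1$ and every $\kappa\in(0,\kappa_*)$.*

See Appendix D. For a finite irreducible chain, $\nu_s/s$ is within any fixed tolerance of the positive stationary distribution, except with probability $Ce^{-cs}$. A union bound and (1) give A4$(L,\omega)$ for all $L,\omega$, with all rates equal to one. Now apply Theorem 4 with $\kappa'$ close to $\kappa_*$. ∎

### 5.3 Proof of Theorem 2

A1, A2 and (2) hold as before. Split a fixed time interval of length $\ell$ into blocks of length $m$. By Assumption 3.2 and Azuma's inequality,

$$\Pr(\text{some pair has fewer than }2\lambda_0\ell\text{ visits in the interval})\le Ce^{-c\ell}.\tag{3}$$

**Part (a).** We establish A3 in two steps, both proved in Appendix E. The first concerns the flow without normalization.

**Lemma 6.** *For every $\lambda\in(0,1]$ there is $L_0$ such that, for every $\lambda$-schedule, the solutions of $\dot x=\Lambda(Tx-x)$ satisfy $d(x(L_0),\mathcal Q)\le\frac12d(x(0),\mathcal Q)$.*

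**Lemma 7.** *For every $\lambda\in(0,1]$ there is $u_0>0$ such that A3 holds with $\kappa=u\lambda/4$ whenever $f$ is monotone and $u\le u_0$.*

It remains to verify A4 with $\lambda=\lambda_0$ for arbitrary $L,\omega$. Cut the window into a fixed number of cells with integer endpoints and nearly equal $\sigma$-lengths, each at most $\lambda_0\omega$. Apply (3) to these cells and to $[0,t)$. Outside an event of probability $Ce^{-ct}$, each cell $[s,s']$ satisfies

$$2\lambda_0\Big(\frac{s'}s-1\Big)\le\frac{\nu_{s'}(i)}{\nu_s(i)}-1\le\frac1{2\lambda_0}\Big(\frac{s'}s-1\Big).$$

By concavity of the logarithm and (1), the ratio of the clock increment to the $\sigma$-length of the cell lies in $[\lambda_0,1/\lambda_0]$ for large $t$. Let $\Lambda_i$ equal this ratio on the cell. The clock increment from $t$ and $\int\Lambda_i$ are nondecreasing and agree at cell endpoints, so they differ by at most $\omega$. Theorem 4 gives (a).

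**Part (b).** Use Lemma 5, and take $L,\omega$ from Theorem 4 with $\kappa'=\kappa_*/2$. By (3), $2\lambda_0s\le\nu_s(i)\le s$ throughout the window, except with probability $Ce^{-ct}$. Then (1) gives

$$|\tau_s(i)-\tau_t(i)-\sigma_s|\le\alpha\log\frac1{2\lambda_0}+O(1/t).$$

So A4 holds with all rates equal to one if $\alpha\le\alpha_0:=\omega/\log(1/\lambda_0)$. ∎

### 5.4 Proof of Theorem 3

**The MDP.** Define $h$ by $h^9=\varepsilon/(3-2\varepsilon)$. With three actions, this is the ratio of the probabilities of a nongreedy and the greedy action. A small $\delta>0$ and a large integer $M$ will be chosen after $h$. Indices $a,b$ range over $\mathbb Z_3$.

There is a *hub* state with actions $0,1,2$. Every other state has one action. For each $b$ there are two states $J_b,I_b$ and three groups $P_b,K_b,U_b$, containing $96M$, $3M$ and $M$ states. Moving to a group means moving to a uniformly chosen member. Action $a$ at the hub has the following transitions.

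| Destination | $I_{a+1}$ | $J_{a-1}$ | $K_a$ | each of $P_a,P_{a-1}$ | each $U_b$ | $J_a$ |
|---|---|---|---|---|---|---|
| Probability | $h$ | $h^4$ | $\delta$ | $\delta^2$ | $\delta^2(\mathbb I_{b=a}+h^2)$ | the rest |

The state $J_b$ and the members of $P_b$ move to $I_b$. The members of $U_b$ move to $K_b$. The state $I_b$ and the members of $K_b$ move to the hub with probability $\delta$ and otherwise stay. This MDP is communicating, and the hub is reachable under every policy. Since rewards have mean zero, $F$ is positively homogeneous.

**The Fluid Model.** Let $N=(N_0,N_1,N_2)$ count the hub actions, and put $|N|=N_0+N_1+N_2$. Let $V_{ib}$ be the expected number of visits to pair $i$ during an excursion from the hub that starts with action $b$. For a table $x$, let $y_b$ be the value of hub action $b$. With $|N|$ as time, the fluid model is

$$\dot N=\pi,\qquad dx_i=F_i(x)\,d\big(\alpha\log(VN)_i\big).\tag{4}$$

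Here $\pi$ is a measurable probability vector with $\pi_b\ge\varepsilon/3$, and $\pi_b=\varepsilon/3$ whenever $y_b<\max_a y_a$. Rescaling a row of $V$ does not change (4).

We use the name of a state for its value, and the name of a group for its average value. Members of a group have equal rows of $V$. So these 18 variables satisfy a closed system, and a member's deviation from its group average is nonincreasing in absolute value.

As $(\delta,1/M)\to0$, this closed system tends to the following *limit system*. Put $q=1-h-h^4$, $\mu=u/300$ and

$$g=\mu\sum_b(96P_b+3K_b+U_b).$$

Each variable has differential $(\text{drift})\,d(\alpha\log\text{count})$, with these entries.

| Variable | Drift | Count |
|---|---|---|
| $y_b$ | $qJ_b+h^4J_{b-1}+hI_{b+1}-y_b-g$ | $N_b$ |
| $J_b$ | $I_b-J_b-g$ | $qN_b+h^4N_{b+1}$ |
| $I_b$ | $-g$ | $qN_b+h^4N_{b+1}+hN_{b-1}$ |
| $P_b$ | $I_b-P_b-g$ | $N_b+N_{b+1}$ |
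| $K_b$ | $-g$ | $N_b$ |
| $U_b$ | $K_b-U_b-g$ | $N_b+h^2(N_0+N_1+N_2)$ |

The mechanism is as follows. When a neglected action $a$ becomes greedy, the entries resume learning one after another. First $P_a$ catches up with a high value $I_a$, and the normalization pushes $K_a$ down. Then $U_a$ catches up with $K_a$, and the normalization pushes $I_{a+1}$ up to about $8I_a$. Eventually action $a+1$ becomes greedy, and the process repeats at a larger scale.

**Rounds.** For $\theta>0$, let $\Omega_a$ be the set of $(x,N)$ with $I_a>0$ that satisfy the following after $x$ is divided by $I_a$.

1. $|K_b|,|U_b|\le4$ for all $b$. Also $|P_a|\le\frac16$, and $|y_b|,|J_b|,|I_b|,|P_b|\le\frac16$ for $b\ne a$.
2. The quantities $|y_a-1|$, $|J_a-1|$, $|g|$, $|K_b-U_b|$ for all $b$, and $|I_b-P_b|$ for $b\ne a$ are at most $\theta$.
3. $N_a/N_{a-1}\in[h^7/2,2h^7]$ and $N_{a+1}/N_{a-1}\in[h^{21/4},h^{19/4}]$.

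This set is compact after normalizing $I_a=|N|=1$. It has nonempty interior: take $y_a=J_a=I_a=1$ and all other values zero.

A path from $\Omega_a$ *completes a round* if it reaches the interior of $\Omega_{a+1}$ at a time when:

- $|N|$ has grown by a factor in $(2,h^{-6})$;
- $I_{a+1}$ exceeds six times the initial $I_a$;
- $I_a$ has always stayed above half its initial value.

**Lemma 8.** *There is $\theta>0$ such that, for all small $h$, every solution of the limit system starting in $\Omega_a$ completes a round.*

Appendix F.1 contains the proof. Fix such $\theta$ and $h$. The conclusion persists for (4) when $\delta$ and $1/M$ are small. Otherwise, take normalized counterexamples with $(\delta,1/M)\to0$. On $|N|\in[1,h^{-6}]$ they are uniformly bounded and Lipschitz. Along a subsequence they converge uniformly, and their controls $\pi$ converge weak-*. The limit solves the limit system, because an action that is strictly nongreedy in the limit is locally nongreedy along the sequence. Completing a round is an open condition, so this contradicts Lemma 8.

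Fix such $\delta$ and $M$. Add to $\Omega_a$ the condition that each group member is within $I_a$ of its group average. Deviations do not increase and the scale grows sixfold, so all solutions of (4) still complete a round.

Two more lemmas, proved in Appendices F.2 and F.3, transfer this to the algorithm.

**Lemma 9.** *There is $\omega>0$ such that the following holds for all large $n_1$. Suppose that at a hub visit we have $|N|=n_1$, $(Q,N)\in\Omega_0$, $I_0\ge1$ and $\|\nu-VN\|\le\omega n_1/2$. Then, with conditional probability at least $\frac12$, the algorithm completes infinitely many consecutive rounds and $\|\nu-VN\|\le\omega|N|$ at all later times.*

**Lemma 10.** *For all large $n_1$, the hypothesis of Lemma 9 occurs with positive probability.*

On the resulting event, throughout round $j+1$ we have $\|Q_t\|\ge6^j/2$ and

$$t=\sum_i\nu_t(i)\le C|N|\le Cn_1h^{-6(j+1)}.$$

Hence $\|Q_t\|\ge t^c$ for some $c>0$ and all large $t$. ∎

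## 6 Conclusion

Visit-count learning rates do not make RVI Q-learning safe under $\varepsilon$-greedy exploration. They do give the optimal rate in every weakly communicating MDP under Markovian sampling, and a small gain extends this rate to adaptive exploration.

Our bounds are optimal in $t$ only, and the threshold $u_0$ comes from a compactness argument. The counterexample needs a small $\varepsilon$ and rare transitions, and we do not quantify its probability of divergence. Explicit thresholds, and the behavior of the single-entry normalization under $\varepsilon$-greedy exploration with large $\alpha$, are left open.

## A Auxiliary Lemmas and Notations

Differential inequalities hold almost everywhere. We use the discrete Gronwall inequality in this form: for nonnegative sequences, $a_s\le b+\sum_{r<s}c_ra_r$ for all $s$ implies $a_s\le b\exp(\sum_{r<s}c_r)$.

**Lemma 11** (Hoffman, 1952). *The distance to the solution set of a feasible finite system of linear equalities and inequalities is at most a constant times the largest violation.*

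**Lemma 12** (Cominetti et al., 2014). *Let $G$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space. If $x_l=(1-a_l)x_{l-1}+a_lGx_{l-1}$ with $a_l\in(0,1)$, then $\|Gx_k-x_k\|\le D/\sqrt{\pi\sum_{l\le k}a_l(1-a_l)}$.*

**Lemma 13.** *Let $G$ be topical, $\Lambda$ a $\lambda$-schedule, and $\dot x=\Lambda(Gx-x-g(\sigma)\mathbf 1)$. Let $\dot x'=\Lambda(Gx'-x')$. Then, for some time-dependent indices $i,j$,*
$$\tfrac d{d\sigma}\max(x-x')\le-\Lambda_ig,\qquad\tfrac d{d\sigma}\min(x-x')\ge-\Lambda_jg .$$
*The first inequality also holds for a constant $x'$ with $Gx'\le x'$.*

*Proof.* Almost everywhere, the derivative of the maximum is that of a maximizing coordinate $i$. For this coordinate, topicality gives $G_ix-x_i\le G_ix'-x'_i$. The minimum is symmetric. ∎

**Lemma 14.** *Suppose the transition matrices of $\dot z=A(\sigma)z$ on an interval have norm at most $C$, and $\int\|A'-A\|\le b$. Then those of $\dot z=A'(\sigma)z$ have norm at most $Ce^{Cb}$, and the two differ by at most $C^2be^{Cb}$.*

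*Proof.* Apply variation of constants and Gronwall's inequality. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Let $T_0Q=TQ-r+r_*\mathbf 1$. Suppose $T_0Q=Q$, and put $v(s)=\max_aQ(s,a)$. The minimizers of $v$ form a set closed under all actions, so they include $\mathcal S^o$. The maximizers form a set closed under a greedy policy. This set contains a recurrent class and hence meets $\mathcal S^o$. So $v$ is constant, and so is $Q$.

The function $\|T_0Q-Q\|$ is continuous, positively homogeneous and invariant under adding constants. By compactness,

$$\mathrm{sp}(Q)\le C\|T_0Q-Q\|\le C(1+\|TQ-Q\|).$$

This proves the first claim, and it gives $d(Q,\mathcal Q)\le C(1+\|TQ-Q\|)$.

For each deterministic policy, consider the polyhedron of tables for which it is greedy. On it, $T$ is affine. If the polyhedron meets $\mathcal Q$, Lemma 11 gives the error bound there. Otherwise its image under $Q\mapsto TQ-Q$ is a closed polyhedron that misses $0$. Then $\|TQ-Q\|\ge c$ on it, and the preceding inequality gives the error bound. Finitely many such polyhedra cover $\mathbb R^n$. ∎

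## C Proofs in Section 5.1

Put $A=n(L/\lambda+1)$. On $E_t$, we have $\sum_{t\le r<t^+}\alpha_r\le A$. Also $\|F(w_r)\|\le C_F(d_t+\|w_r-w_t\|)$. Hence Gronwall's inequality gives

$$\|w_s-w_t\|\le C\Big(d_t+\max_{t\le r\le s}\|X_r-X_t\|\Big)\quad\text{whenever }\sum_{t\le r<s}\alpha_r\le A.\tag{5}$$

### C.1 Proof of Lemma 2

The first claim follows from (5). For the second, take the schedule in $E_t$ and solve $\dot z=\Lambda F(z)$ from $z(0)=w_t$. By A1 and A3, $F(z(\cdot))$ is bounded by $Cd_t$ and is $Cd_t$-Lipschitz. Put $z_s=z(\sigma_s)$.

Consider the integral for $z_s(i)-z_t(i)$. Replacing its integrand $F_i(z)$ by the left endpoint values on the grid $\{\sigma_r\}$ costs at most $Cd_t\alpha/t$. Next replace the increments of $\int\Lambda_i$ by those of $\tau(i)$. By summation by parts, this costs at most $\omega$ times the sum of the supremum and the total variation of $F_i(z)$. Hence

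$$\Big\|z_s-z_t-\sum_{t\le r<s}\alpha_rF_{Y_r}(z_r)e_{Y_r}\Big\|\le C(\omega+\alpha/t)d_t .$$

Subtracting from (SA) and applying Gronwall's inequality gives

$$d_{t^+}\le\big(C_3e^{-\kappa\sigma_{t^+}}+C\omega+C\alpha/t\big)d_t+Cm_t,$$

where $C$ depends only on $n,L,\lambda,C_F,C_3$. Choose $\omega\le1$ with $C\omega\le\frac14e^{-\kappa'L}$, and use $\sigma_{t^+}\to L$. ∎

### C.2 Proof of Lemma 3

For $r\ge t$, let $\chi_r$ indicate that $\min_i\nu_t(i)\ge c_0t$ and $\sum_{l=t}^r\alpha_l\le A$. It is $\mathcal F_r$-measurable and nonincreasing in $r$. Let $\tilde m$ be the maximum norm, over the window, of the martingale $\sum_{t\le r<s}\chi_r\alpha_r\xi_{r+1}e_{Y_r}$. It equals $m_t$ on $E_t$, and it is square integrable by A2 and Lemma 4.

If $\chi_r=1$, then $\alpha_r\le\alpha/(c_0t)$, and (5) gives $d_r\le C(d_t+\tilde m)$. There are at most $Bt$ terms. Doob's inequality and A2 yield

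$$\mathbb E\tilde m^2\le\frac Ct\big(1+\mathbb Ed_t^2+\mathbb E\tilde m^2\big).$$

For large $t$, the last term can be moved to the left. ∎

### C.3 Proof of Lemma 4

Put $\Phi_t=1+\|w_t\|$. Conditional Minkowski, A1 and A2 give $\mathbb E[\Phi_{t+1}^4|\mathcal F_t]\le(1+C\alpha_t)^4\Phi_t^4$. So $\Phi_t^4\exp(-4C\sum_{r<t}\alpha_r)$ is a supermartingale. The claim follows because $\sum_{r<t}\alpha_r\le n\alpha(1+\log t)$ on every path. ∎

## D Proofs in Section 5.2

### D.1 Proof of Lemma 5

Let $\dot x=Tx-x$ and $D_0=d(x(0),\mathcal Q)$. The ball of radius $D_0$ around a nearest fixed point is invariant under $T$. Apply Lemma 12 to Euler approximations of the flow and let their step tend to zero. This gives $\|Tx(\sigma)-x(\sigma)\|\le2D_0/\sqrt{\pi\sigma}$.

By Lemma 1, the distance to $\mathcal Q$ halves within time $16H^2/\pi$. By Lemma 13 it never increases. Therefore

$$d(x(\sigma),\mathcal Q)\le2e^{-\sigma/(8H^2)}D_0 .$$

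A solution of $\dot z=F(z)$ has the form $z=x-(\int_0^\sigma g(z))\mathbf 1$, with $x$ as above. So $d(z,\mathcal Q)=d(x,\mathcal Q)$, and

$$\tfrac d{d\sigma}g(z)=-u\,g(z)+\tfrac d{d\sigma}f(x).$$

The last term is at most $C\|\dot x\|\le Cd(x,\mathcal Q)$ in absolute value. Solving this scalar equation and using (2) proves the lemma. ∎

## E Proofs in Section 5.3

### E.1 Proof of Lemma 6

Suppose the claim fails. The distance to $\mathcal Q$ is nonincreasing by Lemma 13. So for each integer $k$, there is a solution whose distance exceeds half its initial value $D_k>0$ throughout $[0,k]$. Let $Q^k\in\mathcal Q$ be nearest to its initial point. Subtract $Q^k$ from the solution and divide by $D_k$. The result solves the same type of equation for the topical map

$$G^k(v)=\big(T(Q^k+D_kv)-Q^k\big)/D_k,\qquad G^k(0)=0 .$$

It stays in the unit ball. By Lemma 1, its residual is at least $1/(2H)$ on $[0,k]$.

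Pass to a subsequence along which the maps and solutions converge locally uniformly and the schedules converge weak-*. We obtain a topical $G$, a $\lambda$-schedule and a bounded solution with

$$\dot x=\Lambda(Gx-x),\qquad\|Gx-x\|\ge\frac1{2H}\quad\text{on }[0,\infty).\tag{6}$$

Among all bounded solutions of (6) for this $G$, over all $\lambda$-schedules, choose one with the largest number of convergent coordinates.

Let $\underline x$ and $\overline x$ be its coordinatewise lower and upper limits. Each $x_i$ is an exponentially weighted average of its initial value and the past values of $G_ix$, and $\int\Lambda_i=\infty$. Monotonicity thus gives $\underline x\ge G\underline x$ and $\overline x\le G\overline x$. Hence $\Delta=\max(\overline x-\underline x)$ is positive, since otherwise $x$ would converge to a fixed point.

By Lemma 13, $\max(x-\underline x)$ is nonincreasing, so it converges to $\Delta$. Take a locally uniform limit $z$ of shifts $x(\sigma_k+\cdot)$ with $\sigma_k\to\infty$. It satisfies (6) for some $\lambda$-schedule. The gaps $\gamma_i=\underline x_i+\Delta-z_i$ are nonnegative, and at each time at least one vanishes.

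Since $Gz\le\underline x+\Delta\mathbf 1$, we have $\dot\gamma_i\ge-\gamma_i/\lambda$. So a positive gap stays positive, and some gap must vanish at all times. The corresponding coordinate is constant in $z$. It does not converge in $x$, where it has the limit points $\underline x_i$ and $\underline x_i+\Delta$. Every convergent coordinate of $x$ is also constant in $z$. This contradicts the choice of $x$. ∎

### E.2 Proof of Lemma 7

Take $L_0$ from Lemma 6. Put $k=\lceil192/\lambda^2\rceil$, $L_1=kL_0$ and $u_0=\lambda^3/(4L_1)$. A monotone $f$ with gain $u$ is $u$-Lipschitz.

Let $\dot x=\Lambda F(x)$. Write $D=d(x,\mathcal Q)$ and $g=g(x)$, with initial values $D_0,g_0$. Let $\Delta=\max_{[0,L_1]}|g-g_0|$. Comparing $x$ with a fixed point nearest to $x(0)$, Lemma 13 gives

$$\|x(\sigma)-x(0)\|\le2D_0+L_1(|g_0|+\Delta)/\lambda\qquad\text{on }[0,L_1].$$

Multiplying by $u$ and using $uL_1/\lambda\le\frac14$ yields

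$$\Delta\le4uD_0+2uL_1|g_0|/\lambda\le4uD_0+|g_0|/2.\tag{7}$$

Suppose $g_0\ge0$. Then $-\Lambda_ig\le-\lambda g_0+\Delta/\lambda$. The same comparison and (7) give

$$x(L_1)-x(0)\le(2D_0-\lambda L_1g_0+L_1\Delta/\lambda)\mathbf 1\le(3D_0-\lambda L_1g_0/2)\mathbf 1 .$$

Monotonicity of $f$ now bounds $g(L_1)$ from above, and (7) gives $g(L_1)\ge-4uD_0$. The case $g_0<0$ is symmetric. Therefore

$$|g(L_1)|\le(1-u\lambda L_1/2)|g_0|+4uD_0 .$$

On each of the $k$ intervals of length $L_0$, compare $x$ with the unnormalized flow from the same point. Lemmas 6 and 13 and (7) give

$$D(L_1)\le2^{-k}D_0+2L_0(|g_0|+\Delta)/\lambda\le D_0/2+3L_0|g_0|/\lambda .$$

Put $\Phi=|g|+16uD$. Since $48L_0/\lambda\le\lambda L_1/4$,

$$\Phi(L_1)\le(1-u\lambda L_1/4)|g_0|+12uD_0\le e^{-u\lambda L_1/4}\Phi(0).$$

Between multiples of $L_1$, the estimates above bound the growth of $\Phi$ by a constant factor. Now (2) gives A3. ∎

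## F Proofs in Section 5.4

### F.1 Proof of Lemma 8

By symmetry and scaling, take $a=0$ and initially $I_0=N_2=1$. Put $\gamma=1-P_0\in[\frac56,\frac76]$, using the initial value of $P_0$. Constants depend only on $\alpha$ and $u$. Terms $o(1)$ vanish as $h\to0$, uniformly over the initial conditions. The symbols $\approx,\lesssim,\gtrsim$ allow an additive error $O(\theta)+o(1)$.

We call the twelve variables $I_b,P_b,K_b,U_b$ the *core*. Given the counts, they satisfy a closed linear system.

**Step 1: constant rates.** Suppose some core variables run at rate one, including at least one $K_b$, and the others are frozen. We claim that every solution converges to an equilibrium.

For a running $P_b$ or $U_b$, let $\rho_i$ be $I_b-P_b$ or $K_b-U_b$, respectively. Let $\mu_i$ be the weight of that variable in $g$. Then $\dot\rho_i$ equals $-\rho_i$ or $-\rho_i+g$, according to whether its successor runs. Moreover,

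$$\dot g=\sum_i\mu_i(\rho_i-g)-3\mu kg,$$

where $k\ge1$ counts the running $K_b$. Hence

$$\tfrac d{d\sigma}\Big(|g|+\sum_i\mu_i|\rho_i|\Big)\le-3\mu|g| .$$

So $g$ is integrable, and then so are the $\rho_i$ and all velocities. This proves the claim. In particular, each of these finitely many matrix semigroups is bounded and convergent.

**Step 2: the clocks while action 0 is greedy.** Put $\zeta=1/(40\alpha)$. We first solve the system with action $0$ treated as the only greedy action, until $N_0=\zeta h^{-5}$. Step 4 justifies this.

Write $N_0=h^{-s}$, so that $s$ runs from $-7+o(1)$ to $5+o(1)$. We have $N_1=h^\varrho+h^9N_0$ with $\varrho\in[4.7,5.3]$, and $N_2=1+o(1)+h^9N_0$. Every count has the form $c_i+c'_iN_0$ with $c_i\ge0$ and $c'_i>0$. In the time $\sigma=\alpha\log N_0$, its variable runs at the logistic rate

$$\Lambda_i=\frac{c'_iN_0}{c_i+c'_iN_0}.$$

The thresholds at which $c'_iN_0=c_i$ are as follows, up to $o(1)$.

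| Threshold $s$ | Variables |
|---|---|
| below $-8$ | $y_0,J_0,K_0$ |
| $-\varrho$ | $P_0$ |
| $-3$ | $I_1$ |
| $-2$ | $U_0$ |
| $-1$ | $I_0$ |
| $0$ | $P_2,U_1$ |
| $2$ | $U_2$ |
| in $[3.7,4.3]$ | $y_1,K_1,J_2,I_2$ |
| $5$ | $J_1$ |
| $9$ | $y_2,K_2,P_1$ |

A logistic rate differs from the step function at its threshold by at most $2\alpha\log2$ in $L^1(d\sigma)$. On the region at a fixed positive $s$-distance from the threshold, this difference is $o(1)$.

With step functions, the core system has at most 13 constant pieces, each covered by Step 1. By Lemma 14, the transition matrices of the core are therefore bounded uniformly in $h$. Also, rounding rates to $0$ or $1$ away from their thresholds changes solutions by $o(1)$.

**Step 3: the core.** Modify the initial core by setting $P_b=I_b$ for $b\ne0$ and $U_b=K_b$ for all $b$. Then shift all $K_b,U_b$ equally to make $g=0$. This changes the initial core, and hence its whole path, by $O(\theta)$. We follow the modified path through four stages, with rounded rates.

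*Stage $s\le-4$.* Only $K_0$ and $P_0$ run, at rates $1$ and $\ell(\sigma)$. With $v=1-P_0-g$,

$$\dot g=96\mu\ell v-3\mu g,\qquad\dot v=-(1+96\mu)\ell v+3\mu g .$$

The nonnegative quadrant is invariant, so $g,v\ge0$. Thus $P_0\le1$ and $K_0$ decreases, which gives $0\le g\le96\mu\gamma$. On $s\in[-4.5,-4]$ both rates are one, and the $\sigma$-length of this interval tends to infinity. By Step 1, the stage ends within $o(1)$ of the equilibrium with $g=0$ and $P_0=1$. There $K_0$ has fallen by $32\gamma$.

*Stage $-4\le s\le-2.5$.* Only $K_0,P_0,I_1$ run. Their drifts vanish at this equilibrium, so nothing moves.

*Stage $-2.5\le s\le-1.5$.* Now $K_0,P_0,I_1$ run at rate one, and $U_0$ runs at a logistic rate $\ell$. Let $K^\circ$ be the initial value of $K_0$, and put

$$z_1=K_0-K^\circ+24\gamma,\qquad z_2=U_0-K^\circ+24\gamma,\qquad z_3=P_0-1 .$$

The stage starts at $z=(-8\gamma,24\gamma,0)$, and

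$$g=\mu(3z_1+z_2+96z_3),\qquad\dot z_1=-g,\qquad\dot z_2=\ell(z_1-z_2-g),\qquad\dot z_3=-z_3-g .$$

Consider the box $|z_1|\le16\gamma$, $|z_2|\le24\gamma$, $|z_3|\le\gamma/4$. In it, $|g|\le96\mu\gamma\le0.32\gamma$. The box is invariant, by symmetry and the following checks:

- On $z_1=16\gamma$, we have $g\ge0$.
- On $z_2=24\gamma$, we have $z_1-z_2-g\le-8\gamma+0.32\gamma<0$.
- On $z_3=\gamma/4$, we have $g\ge-48\mu\gamma\ge-0.16\gamma$, so $\dot z_3<0$.

By Step 1 on $s\in[-1.75,-1.5]$, the stage ends with $z=o(1)$. So $K_0$ has risen by $8\gamma$. The variable $I_1$ has the same velocity, and it has also risen by $8\gamma$.

*Stage $s\ge-1.5$.* All core drifts now vanish except that of $P_1$, whose clock advances by $o(1)$. Nothing moves.

For the actual path, we conclude that $I_0\approx1$ and $|g|\lesssim0.32\gamma$ throughout. For $s\ge-1.5$, we have $g\approx0$ and $P_0\approx1$. Up to the same error, $I_1$ has gained $8\gamma$, both $K_0$ and $U_0$ have lost $24\gamma$, and the other core variables are unchanged. In particular, $6.5\lesssim I_1\lesssim9.5$.

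For $s\ge4.5$, all core variables except $K_2,P_1$ run at rate one. Step 1 applies once more, this time to the actual path. At $N_0=\zeta h^{-5}$ it gives

$$g=o(1),\qquad K_b-U_b=o(1)\ \text{ for all }b,\qquad I_b-P_b=o(1)\ \text{ for }b\ne1.\tag{8}$$

**Step 4: action 0 remains greedy.** A variable with drift $v-x$ stays in the convex hull of its initial value and the past values of $v$. Thus all $J_b,y_b$ are bounded, and the drift of $y_b$ is $J_b-y_b-g+O(h)$. It follows that

$$J_0\gtrsim1-0.32\gamma,\qquad y_0\gtrsim1-0.64\gamma\ge\tfrac14 .$$

Up to $s=3$, the clocks of $y_1,y_2$ advance by $o(1)$, so both values are at most $\frac16+o(1)$.

For $s\ge0$ we have $y_0,J_0\approx1$, because $g\approx0$ from $s=-1.5$ on. The clock of $J_1$ advances by $o(1)$ before $s=3$, and by $\alpha\log(1+\zeta)+o(1)\le\frac1{40}+o(1)$ in total. After $s=3$ its drift is at most $10$. Hence $J_1\le\frac12$ and $y_1\lesssim\frac12$. The clock of $y_2$ advances by $o(1)$ in total.

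For small $\theta$ and $h$, action $0$ is therefore strictly greedy throughout. Every solution of the limit system follows the path just computed.

**Step 5: action 1 takes over.** We now have $N_1=(\zeta+o(1))h^4$ and $N_2=1+o(1)$. Continue until $N_1=Zh^4$, where $Z$ is a large constant.

As long as action $2$ is not greedy, every admissible control satisfies $\dot N_2\le\dot N_1$ and $\dot N_0\le h^{-9}\dot N_1$. So $N_2=1+o(1)$ and $N_0\le(\zeta+Z)h^{-5}$. All clocks then advance by $O(1)$, and those of $P_1$ and $y_2$ advance by $o(1)$. By (8) and Gronwall's inequality, the core moves by $o(1)$. Thus $y_0,J_0\approx1$ and $y_2\le\frac16+o(1)$, so action $2$ indeed never becomes greedy.

By the time $N_1=\sqrt Zh^4$, the clock of $J_1$ has advanced by $\alpha\log\frac{1+\sqrt Z}{1+\zeta}+o(1)$. The clock of $y_1$ then advances by a further $\alpha\log\sqrt Z$. Choose $Z$ large enough that $J_1\ge I_1-1$ from the first of these times on, and $y_1\ge I_1-2\ge4$ at the end.

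Finally, continue until $N_1=h^7N_0$, which is of order $h^2$. While action $1$ is the only greedy action, every count other than those of $y_1,J_1,K_1$ is at least $\frac12$ and increases by $O(h^2)$. So $K_1$ is the only running core variable, up to $o(1)$. By (8), Step 1 and Lemma 14, the core again moves by $o(1)$.

Hence $y_1,J_1\ge4-o(1)$, and action $1$ remains strictly greedy. The clock increments of $y_1$ and $J_1$ tend to infinity on each half of this period, measured in $\log N_1$. So the period ends with $y_1,J_1=I_1+o(1)$.

**Step 6: the endpoint.** We check the conditions defining $\Omega_1$, with $I_1\gtrsim8\gamma-\frac16\ge6.5$.

1. We have $|K_b|,|U_b|\lesssim4+24\gamma<4(8\gamma-\frac16)$. The values $y_0,J_0,I_0,P_0$ are $\approx1<6.5/6$. The values $P_1,y_2,I_2,P_2$ are $\lesssim\frac16$ in absolute value, and $|J_2|\lesssim\frac16+0.32\gamma<1$.
2. All the listed quantities are $o(1)$, by (8) and Step 5.
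3. We have $N_1/N_0=h^7$, and $N_2/N_0$ is within a constant factor of $h^5$.

Choose $\theta$ small and then $h$ small, so that all conditions hold strictly. The total count has grown by a factor of order $h^{-5}$, and $I_0\approx1$ throughout. The round is complete. ∎

### F.2 Proof of Lemma 9

Let $t_1$ be the given time, $N(t)$ the hub counts, and $\pi_k$ the action distribution at the $k$-th hub visit. Let $X$ be the martingale of Section 5.1. Consider an attempted round that starts at time $t'\ge t_1$ in $\Omega_a$, with scale $I=I_a\ge1$. It ends at the first hub visit at which the round is complete, or when $|N|$ has grown by the factor $h^{-6}$. Consider these conditions during the attempt:

- (a) $\|\nu_t-VN(t)\|\le\omega|N(t)|$;
- (b) $\big\|N(t)-N(t_1)-\sum_{k=n_1+1}^{|N(t)|}\pi_k\big\|\le\omega|N(t)|$;
- (c) $\|X_t-X_{t'}\|\le\omega I$.

We claim that for small $\omega$ and large $|N(t')|$, these conditions force the round to be completed. Otherwise, take failing paths with $\omega\to0$ and $|N(t')|\to\infty$. Divide $N$ by $|N(t')|$ and $Q$ by $I$, and use the rescaled $|N|\in[1,h^{-6}]$ as time.

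By (b), a subsequence of the count paths converges uniformly, and its derivative is a weak-* limit $\pi$ of the action distributions. By (a) and (1), the clock increments converge uniformly to those of $\alpha\log(VN)_i$. In particular, the clock increments within single excursions vanish uniformly. Summing (SA) gives

$$Q_t(i)-Q_{t'}(i)=\sum_{t'\le r<t}F_i(Q_r)\big(\tau_{r+1}(i)-\tau_r(i)\big)+X_t(i)-X_{t'}(i).$$

By (c), homogeneity and Gronwall's inequality, the rescaled tables are bounded and asymptotically equicontinuous. A further subsequence converges uniformly, and the limit satisfies the equation for $x$ in (4). The constraint on $\pi$ holds because strictly nongreedy actions remain locally nongreedy along the sequence. So the limit solves (4) and completes a round. This is an open condition, which contradicts failure. Fix such an $\omega$, small enough that (a) also implies $\nu_t(i)\ge c|N(t)|$ during an attempt.

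At hub visits, $\nu-VN$ and the vector in (b) are martingales with increments of bounded variance, since excursion lengths have geometric tails. During an excursion, $\nu-VN$ changes by at most a constant plus the excursion length. Apply Kolmogorov's and Chebyshev's inequalities on dyadic blocks of hub visits. The probability that (a) or (b) ever fails after $t_1$ is at most $\sum_{j\ge0}C/(2^jn_1)\le C/n_1$.

For (c), stop at the end of the attempt or at the first violation of (a) or (c). Before this time, the clock increments are bounded, so Gronwall's inequality gives $\|Q_t\|\le CI$. Also $\nu_t(i)\ge c|N(t')|$. The stopped martingale therefore has conditional second moment at most

$$CI^2\sum_{l\ge c|N(t')|}l^{-2}\le\frac{CI^2}{|N(t')|}.$$

By Doob's inequality, it violates (c) with conditional probability at most $C/|N(t')|$. The hub count at least doubles in each completed round, so these probabilities sum to at most $C/n_1$. For large $n_1$, the total failure probability is below $\frac12$. ∎

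### F.3 Proof of Lemma 10

Choose hub counts with $|N|=n_1$ that satisfy condition 3 of $\Omega_0$ strictly. Suppose the hub actions are played these numbers of times in a fixed order. By the law of large numbers, for large $n_1$ some feasible state-action path visits every pair, ends at the hub, and satisfies $\|\nu-VN\|\le\omega n_1/2$. Fix this path.

Along it, the final table is a continuous function of the rewards. This function is onto $\mathbb R^n$, because the reward at the last visit to a pair can set that entry to any value. So a nonempty open set of reward sequences leads to the interior of $\Omega_0$ with $I_0>1$. The rewards have a positive density, and each hub action has probability at least $\varepsilon/3$ whatever the table is. The required event thus has positive probability. ∎
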